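# Priority Fill: Near-Optimal Vertex Sampling under Unequal Domain Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based data mixing estimates the value of each pretraining domain from proxy runs, so its accuracy depends on the mixes those runs use. Baniecki, Biecek and Pawelczyk (2026) proved that filling domains to their caps in uniformly random order is an optimal design when all caps are equal, and left unequal caps open. We settle that case asymptotically. We introduce the *priority fill*, a vertex sampler that gives each domain its own inclusion rate. For $d$ domains with arbitrary caps summing to $\kappa\ge2$, it attains a fraction $1-10\sqrt{\kappa/d}$ or more of the optimal A-, D- or E-criterion, however skewed the caps are. A similar bound holds for $1<\kappa<2$, and for equal caps the sampler is exactly optimal. We also prove that the uniform order is not optimal in general. As the largest cap tends to zero, its worst-case efficiency is exactly $4(\kappa-1)/\kappa^2$, and a Zipfian prior attains this value.

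## 1 Introduction

Data mixing methods train small proxy models on different mixes of $d$ domains and regress their performance on the mix. Each domain has a limited amount of data, so its weight is capped in proportion to its size. Choosing the proxy mixes is therefore an experimental design problem on a capped simplex.

LinMix (Baniecki et al., 2026) draws a uniformly random order of the domains and fills each one to its cap until the budget runs out. We call this sampler the *uniform fill*. Theorem 2 of that paper shows that it is A-, D- and E-optimal when all caps equal the reciprocal of an integer. It also shows that on the order of $d\ln d$ independent runs bring the estimation error within a factor of about two of the optimum.

**Unequal caps.** Equal caps require domains of equal size, whereas the corpora in that paper are close to Zipfian. Without symmetry, a good design must decide how often to include each domain. It must also keep the domains nearly uncorrelated while meeting the budget exactly, even when their caps differ by orders of magnitude.

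**Contributions.** We introduce the priority fill (§3) and prove a semidefinite lower bound on its information matrix (Theorem 1). Our main result extends the optimality theorem of LinMix to arbitrary caps, up to a factor that tends to one uniformly over all priors (Theorem 2). It also identifies the optimal value, up to the same factor, with that of a problem solved by a one-dimensional search. We then determine the sharp efficiency loss of the uniform fill (Theorem 3). Finally, a known pruning step turns the main result into a guarantee for every number of runs $m\ge d$ (Corollary 1).

## 2 Background

Let $d\ge2$, and let $u_1,\dots,u_d>0$ be caps with sum $\kappa>1$. The feasible mixes form the polytope

$$\mathcal P=\Big\{\pi\in\mathbb R^d:\ 0\le\pi_k\le u_k,\ \textstyle\sum_k\pi_k=1\Big\}.$$

When the caps are proportional to the domain sizes, $\kappa$ is the up-sampling factor and $u/\kappa$ is the prior mix. We write $u_{\max}$ and $u_{\min}$ for the extreme caps, and set

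$$b:=\min(1,\kappa-1),\qquad h:=\sqrt{\frac{\kappa}{b\,d}}.$$

For fixed $\kappa$, the quantity $h$ is of order $d^{-1/2}$ and does not depend on the prior.

**Comparing designs.** A *design* is a probability distribution on $\mathcal P$, with information matrix $H=\mathbb E[\pi\pi^\top]$. A matrix $\Pi$ of $m$ proxy mixes is the special case $H=\Pi^\top\Pi/m$. Under a linear model with uncorrelated noise of variance $\sigma^2$, least squares has mean squared error $\sigma^2\operatorname{tr}((\Pi^\top\Pi)^{-1})$. We use the three criteria

$$\Phi_A(H)=\frac d{\operatorname{tr}(H^{-1})},\qquad \Phi_D(H)=\det(H)^{1/d},\qquad \Phi_E(H)=\lambda_{\min}(H),$$

all set to zero on singular matrices. They are concave, positively homogeneous and monotone in the semidefinite order (Pukelsheim, 2006), and $\Phi_E\le\Phi_A\le\Phi_D$. For a criterion $\Phi$, let $\Phi^\star$ be its maximum over all designs. The *efficiency* of a design is $\Phi(H)/\Phi^\star$.

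## 3 Vertex Sampling as Priority Sampling

We first choose how much weight each domain should receive on average, and then sample vertices around that target.

**Choosing the target.** A weight in $[0,u_k]$ with mean $\mu_k$ has variance at most

$$v_k(\mu):=\mu_k(u_k-\mu_k),$$

because $\pi_k^2\le u_k\pi_k$. This suggests the benchmark

$$\Psi:=\max_{\mu\in\mathcal P}\ \Phi\big(\operatorname{diag}v(\mu)\big).\tag{1}$$

Call $\mu\in\mathcal P$ *admissible* if $0<\mu\le u/2$ when $\kappa\ge2$, and if $u/2\le\mu<u$ when $\kappa<2$. The prior $u/\kappa$ is admissible, so $\Psi>0$.

Problem (1) has an admissible maximizer $\mu^\Phi$. For $\kappa\ge2$, replace any maximizer by $\min(\mu,u/2)$ and then raise coordinates towards $u/2$ until they sum to one. No $v_k$ decreases. The case $\kappa<2$ is symmetric. For equal caps, concavity lets us take $\mu^\Phi$ uniform, and we do so.

Computing the target takes a search over one scalar. The first-order conditions are

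$$\frac{u_k-2\mu_k}{v_k}=\lambda\quad\text{for }\Phi_D,\qquad\qquad \frac{u_k-2\mu_k}{v_k^2}=\lambda\quad\text{for }\Phi_A,\tag{2}$$

and both left-hand sides decrease in $\mu_k$. For $\Phi_E$, the value $\Psi$ is the largest $t\le u_{\min}^2/4$ with $\sum_k\sqrt{u_k^2/4-t}\ge|\kappa/2-1|$.

**Sampling a mix.** The priority fill takes an admissible $\mu$ and a piece size $\tau\in(0,1)$. Put

$$n_k:=\lceil u_k/(b\tau)\rceil,\qquad \tilde v_k:=v_k(\mu)/n_k.$$

For $\kappa\ge2$, it has four steps.

1. *Split.* Divide domain $k$ into $n_k$ pieces. Each of its pieces $i$ has cap $c_i=u_k/n_k\le\tau$, rate $p_i=\mu_k/u_k\le1/2$ and mass $\nu_i=c_ip_i$. The masses sum to one.

2. *Prioritize.* Give piece $i$ the priority $R_i=p_i/\omega_i$, where the $\omega_i$ are independent and uniform on $(0,1)$. Independently draw an ordered pair of distinct *seeds* $(i,j)$ with probability proportional to $\nu_i\nu_j$, and reset their priorities to $\infty$.

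3. *Threshold.* For $s\ge0$, let
$$Y_i(s):=c_i\max(p_i,s)\,\mathbb 1\{s<R_i\},\qquad N(s):=\sum_iY_i(s).\tag{3}$$
Stop at
$$S:=\inf\{s\ge0:\ N(s)\le\max(\tfrac12,s)+\tau s\}.$$
Give piece $i$ the weight $X_i=Y_i(S)/N(S)$, and add the weights within each domain.

4. *Round.* While at least two coordinates lie strictly between their bounds, choose such a pair $j,k$ uniformly. Move to an endpoint of the feasible segment in direction $e_j-e_k$, with the probabilities that preserve the mean.

With $n=\sum_kn_k$ pieces, one draw takes $O(n\log n)$ operations.

**Reflecting small caps.** For $\kappa<2$, the map $\pi'\mapsto u-b\pi'$ is a bijection onto $\mathcal P$ from the capped simplex $\mathcal P'$ with caps $u'=u/b$. These caps sum to more than two, and $\mu'=(u-\mu)/b$ is admissible for them. Define

$$\tilde v':=\tilde v/b^2,\qquad V:=\sum_k\tilde v'_k,\qquad w:=\frac{\tilde v'}\tau+\Big(1-\frac V\tau\Big)\frac u\kappa.$$

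Since $\tilde v'/\tau\le\mu'\le u'/2$ and $u/\kappa\le u'/2$, we have $V\le\tau$, and both $u/\kappa$ and $w$ lie in $\mathcal P'$. With probabilities proportional to $1$, $6\tau$ and $2\tau$, let $\pi'$ be respectively the output of Steps 1–3 for $(u',\mu',\tau)$, the point $u/\kappa$, or the point $w$. Then apply Step 4 to $u-b\pi'$.

> **Theorem 1 (Information matrix of the priority fill).** For every admissible $\mu$ and every $\tau\in(0,1)$, the priority fill returns a vertex of $\mathcal P$, and
> $$H\succeq\theta\,\big(\operatorname{diag}\tilde v+\mu\mu^\top\big),\qquad \theta:=\begin{cases}(1-\tau)^3,&\kappa\ge2,\\[2pt] (1-\tau)^3/(1+8\tau),&\kappa<2.\end{cases}$$

When no domain is split, the matrix in parentheses is the second moment of independent weights in $\{0,u_k\}$ with mean $\mu$. Such weights ignore the budget. Theorem 1 shows that enforcing it costs only a factor $1-O(\tau)$ in every direction, including those of the rarest domains. All proofs are in Appendix B.

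## 4 Theoretical Analysis

We begin with bounds that hold for every design.

> **Proposition 1 (Limits on every design).** Let a design have information matrix $H\succ0$.
>
> (i) If $v=v(\mathbb E\pi)$, then
> $$\lambda_{\min}(H)\le\frac d{d-1}\min_kv_k,\qquad \operatorname{tr}(H^{-1})\ge d+\Big(\frac{d-1}d\Big)^2\sum_k\frac1{v_k},$$
> $$\det H\le\Big(\frac d{d-1}\Big)^{d-1}\frac{\prod_kv_k}{\sum_kv_k}.$$
>
> (ii) Let $\mu$ be the target for $\Phi_D$, and let $K=\operatorname{diag}v(\mu)+\mu\mu^\top$. Then $\pi^\top K^{-1}\pi\le d+1$ for all $\pi\in\mathcal P$, and $\Phi_D(H)\le(1+1/d)\,\Phi_D(K)$.

With equal caps and a uniform mean, $v_k=(\kappa-1)/d^2$, and part (i) gives exactly the three bounds in Theorem 2(ii) of Baniecki et al. Our main theorem shows that the priority fill nearly attains the optimum for arbitrary caps.

> **Theorem 2 (The priority fill is near-optimal for arbitrary caps).** Let $\Phi\in\{\Phi_A,\Phi_D,\Phi_E\}$.
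>
> (i) Run the priority fill with
> $$\tau=\frac h{1+h},\qquad \mu=\frac{\mu^\Phi+\gamma\,u/\kappa}{1+\gamma},\qquad\text{where }\gamma=2h^2(1+h)^2.$$
> Then
> $$e^{-Ch}\,\Psi\le\Phi(H)\le\Phi^\star\le e^{2h}\,\Psi,$$
> with $C=8$ for $\kappa\ge2$ and $C=16$ for $\kappa<2$. The efficiency is therefore at least $e^{-10\sqrt{\kappa/d}}$ for $\kappa\ge2$, and at least $e^{-18h}$ in all cases.
>
> (ii) If $\kappa\ge2$ and $u_{\max}<1$, the choice $\mu=\mu^\Phi$, $\tau=u_{\max}$ has efficiency at least $(1-u_{\max})^4$. For $\Phi=\Phi_D$, its worst-case prediction variance $\max_{\pi\in\mathcal P}\pi^\top H^{-1}\pi$ is also within a factor $(1-u_{\max})^{-4}$ of the smallest possible.
>
> (iii) If all caps are equal, these samplers have the same distribution as the uniform fill, and their efficiency is one.

Part (i) makes no assumption on the shape of the prior. It covers Zipf laws of every exponent, geometric tails, and corpora dominated by one domain. Part (ii) improves the loss to $O(\kappa/d)$ when the largest cap is within a constant factor of the average.

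The uniform fill does not have this guarantee. When caps are small, it includes every domain in about a $1/\kappa$ fraction of the runs. A rare domain could instead be included in half of the runs at almost no cost in budget, which would maximize the variance of its weight.

> **Theorem 3 (Sharp efficiency of the uniform fill).** Fix $\kappa>1$ and $\Phi\in\{\Phi_A,\Phi_D,\Phi_E\}$. Consider a sequence of cap vectors with sum $\kappa$ and $u_{\max}\to0$. Let $\bar V$ be the information matrix of the uniform fill.
>
> (i) We have
> $$\Phi(\bar V)=(1+o(1))\,\frac{\kappa-1}{\kappa^2}\,\Phi\big(\operatorname{diag}(u_k^2)\big),$$
> and the efficiency is at least $4(\kappa-1)/\kappa^2-o(1)$.
>
> (ii) If $u_k\propto1/k$, the efficiency converges to $4(\kappa-1)/\kappa^2$. For $\Phi_E$ and $\kappa\ge2$, the same limit holds whenever $u_{\min}\le2/d$ eventually. This includes $u_k\propto k^{-\alpha}$ with $1-2/\kappa<\alpha\le1$.

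Thus $\kappa=2$ is the only value at which the uniform fill is asymptotically optimal for all such priors. The 288-domain corpus of Baniecki et al. has $\kappa=5.63$ and a fitted Zipf exponent near $0.9$. With these two parameters, the E-efficiency of the uniform fill tends to about $0.58$ as $d$ grows, while that of the priority fill tends to one.

Drawing a mix requires no training. We can therefore draw a large pool and prune it to $m$ runs with the greedy removal algorithm of Avron and Boutsidis (2013).

> **Corollary 1 (Any number of proxy runs).** Let $m\ge d$ and $\varepsilon,\delta\in(0,1)$. Draw $L>m$ independent mixes from the sampler of Theorem 2(i) for $\Phi_A$, where $L\ge2e^{16h}d^2\varepsilon^{-2}\ln(d/\delta)$. With probability at least $1-\delta$, greedy removal returns an $m$-row matrix $\Pi$ such that
> $$\operatorname{tr}\big((\Pi^\top\Pi)^{-1}\big)\le\frac{e^{18h}}{1-\varepsilon}\cdot\frac m{m-d+1}\cdot\operatorname{tr}\big((\Pi'^\top\Pi')^{-1}\big)$$
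> for every rank-$d$ matrix $\Pi'$ with $m$ rows in $\mathcal P$.

For fixed $\kappa$, large $d$ and small $\varepsilon$, the error is within a factor of about two of the optimum already at $m=2d$. The factor approaches one as $m/d$ grows.

## 5 Conclusion

Vertex sampling remains asymptotically optimal under unequal caps, provided each domain is included at the right rate. Problem (1) gives these rates, and the priority fill realizes them with a vanishing loss of information. A common rate for all domains can lose a factor $\kappa^2/(4(\kappa-1))$. Appendix C lists what remains open.

## Appendix A. Related Work

**Design of experiments.** Vertex designs for constrained mixtures go back to McLean and Anderson (1966). With unequal bounds, designs are usually found by numerical search (Martin et al., 1999). Our target for $\Phi_D$ is the analytic center of $\mathcal P$ (Sonnevend, 1986), and Proposition 1(ii) uses the duality between determinants and prediction variance of Kiefer and Wolfowitz (1960). The reflection for $\kappa<2$ is the upper-bound pseudocomponent transformation of Crosier (1984).

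**Data mixing.** The closest result is Theorem 2 of Baniecki et al. (2026), whose model and criteria we adopt. Mao and Du (2026) also treat proxy runs as a mixture experiment and compute designs on the simplex by simulated annealing. We know of no earlier sampler whose efficiency tends to one uniformly over unequal caps.

**Unequal probability sampling.** The priorities in Step 2 are those of Ohlsson (1998) and Duffield et al. (2007). The latter proved that the resulting weight estimates are uncorrelated. Identity (4) below is an instance of the threshold substitution of Ting (2022), who also treats size budgets. The seeds are a two-item version of the size-biased first draw of Midzuno (1952), and Step 4 is the pivotal method of Deville and Tillé (1998). What we add is the stopping rule, its variance bound, and the use of two seeds to turn uncorrelated estimates into a semidefinite bound for a feasible mix.

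The closest analogue of Theorem 1 is the sharp covariance bound of Cesari and Colomboni (2026), conjectured by Anari et al. (2026). It concerns subsets of fixed cardinality, which correspond to equal caps.

**Subset selection.** Greedy removal and its approximation factor are due to de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). Corollary 1 applies their result to a pool that Theorem 2 shows to be near-optimal over all of $\mathcal P$.

## Appendix B. Proofs

### B.1 The priority fill preserves information

**Proof of Theorem 1.**

*Rounding.* Each move in Step 4 fixes another coordinate at a bound. The process therefore ends with at most one interior coordinate, which is a vertex. Each move preserves the conditional mean, so it cannot decrease $\mathbb E(a^\top\pi)^2$ for any $a$. It suffices to prove feasibility and the matrix bound before rounding. Until the last step of the proof, assume $\kappa\ge2$.

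*Feasibility.* This step applies with zero, one or two seeds. Once $s\ge1/2$ exceeds every finite priority, $N(s)\le2\tau s\le(1+\tau)s$, so $S$ is finite. The path $N$ is right-continuous with $N(0)=1$, so $S>0$. Finite priorities are almost surely distinct, so a jump at time $s$ has size at most $\tau s$. Comparing $N(S)$ with its left limit gives

$$\max(\tfrac12,S)\le N(S)\le\max(\tfrac12,S)+\tau S.$$

Since $p_i\le1/2$, the first inequality gives $X_i\le c_i\le\tau$. Step 3 thus returns a point of $\mathcal P$.

*Uncorrelated weights.* In this step and the next three, $S$, $Y=Y(S)$, $N=N(S)$ and $X=Y/N$ refer to the process *without* seeds. For a set $I$ of one or two pieces, a superscript $I$ denotes the same quantities after the priorities in $I$ are reset to $\infty$. These depend only on the other priorities.

The two processes agree before time $R_I=\min_{i\in I}R_i$. Hence $\{S<R_I\}=\{S^I<R_I\}$, and on this event $(S,Y)=(S^I,Y^I)$. Off this event, $\prod_{i\in I}Y_i=0$. Given the other priorities, the event has probability $\prod_{i\in I}p_i/\max(p_i,S^I)$. Therefore, for every measurable $F\ge0$,

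$$\mathbb E\Big[F(S,Y)\prod_{i\in I}Y_i\Big]=\Big(\prod_{i\in I}\nu_i\Big)\,\mathbb E\,F(S^I,Y^I).\tag{4}$$

Taking $F=1$ gives $\mathbb EY_i=\nu_i$ and $\mathbb E[Y_iY_j]=\nu_i\nu_j$ for $i\ne j$.

*The seeds cancel the normalization.* Let $W=\sum_{i\ne j}Y_iY_j$. Then $\mathbb EW=\sum_{i\ne j}\nu_i\nu_j\le1$. Because $\sum_iX_i^2\le\tau$,

$$W=N^2\Big(1-\sum_iX_i^2\Big)\ge(1-\tau)N^2.$$

In particular, $Y$ has finite second moments. Let $a\in\mathbb R^d$, and give each piece the coefficient of its domain. Averaging (4) over the seeds shows that the output $\pi$ of Step 3 satisfies

$$\begin{aligned}\mathbb E(a^\top\pi)^2=\frac{\mathbb E[W(a^\top X)^2]}{\mathbb EW}&\ge(1-\tau)\,\mathbb E(a^\top Y)^2\\&=(1-\tau)\Big[(a^\top\mu)^2+\sum_ia_i^2\operatorname{Var}Y_i\Big].\end{aligned}\tag{5}$$

*Early stopping is rare.* Since $\Pr[R_i>s]=p_i/\max(p_i,s)$, the processes $Y_i(s)$ are independent martingales. Thus $1-N(s)$ is a mean-zero martingale, and its variance at $s=1/2$ is

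$$\sigma^2=\sum_ic_i^2p_i(\tfrac12-p_i)\le\tau/2.$$

If $S<1/2$, this martingale reaches $t=(1-\tau)/2$ by time $1/2$. Doob's maximal inequality for the submartingale $(1-N(s)+\sigma^2/t)^2$ gives

$$\Pr[S<\tfrac12]\le\frac{\sigma^2}{\sigma^2+t^2}\le\frac{2\tau}{1+\tau^2}\le2\tau.$$

Resetting a priority to $\infty$ can only increase $N(s)$, so $S^{\{i\}}\ge S$. By (4),

$$\mathbb E\big[Y_i\,\mathbb 1\{S<\tfrac12\}\big]\le2\tau\nu_i.\tag{6}$$

*Each piece keeps its variance.* The upper bound on $N$ from the feasibility step implies

$$N\le(1+\tau)\max(p_i,S)+(\tfrac12-p_i)\,\mathbb 1\{S<\tfrac12\}.$$

Multiply by $c_iY_i$ and take expectations. We have $c_i\max(p_i,S)Y_i=Y_i^2$ and $\mathbb E[Y_iN]=\nu_i+\operatorname{Var}Y_i\ge\nu_i$. Together with (6), this yields

$$c_i\nu_i\le(1+\tau)\big(\operatorname{Var}Y_i+\nu_i^2\big)+\tau c_i\nu_i(1-2p_i).$$

Substituting $\nu_i=c_ip_i$ and rearranging,

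$$\operatorname{Var}Y_i\ge\frac{1-\tau}{1+\tau}\,c_i^2p_i(1-p_i)\ge(1-\tau)^2c_i^2p_i(1-p_i).$$

The terms $c_i^2p_i(1-p_i)$ sum to $\tilde v_k$ over the pieces of domain $k$. Inserting this into (5) proves the theorem for $\kappa\ge2$.

*Reflection.* Let $\kappa<2$ and $a\in\mathbb R^d$. Define

$$\alpha=a^\top u/\kappa,\qquad a'=\kappa\alpha\mathbf 1-ba,\qquad \beta=a'^\top w.$$

Then $a^\top(u-b\pi')=a'^\top\pi'$ for all $\pi'\in\mathcal P'$. Also $a'^\top u/\kappa=\alpha$ and $a'^\top\tilde v'=\tau\beta-(\tau-V)\alpha$. Since $ba_k=\kappa\alpha-a'_k$,

$$\begin{aligned}\sum_k\tilde v_ka_k^2&=\sum_k\tilde v'_ka_k'^2-2\kappa\tau\alpha\beta+\big(2\kappa(\tau-V)+\kappa^2V\big)\alpha^2\\&\le\sum_k\tilde v'_ka_k'^2+6\tau\alpha^2+2\tau\beta^2,\end{aligned}$$

where we used $\kappa<2$ and $-2\alpha\beta\le\alpha^2+\beta^2$. Applying the case already proved to $\mathcal P'$,

$$\begin{aligned}(1+8\tau)\,\mathbb E(a^\top\pi)^2&\ge(1-\tau)^3\Big[(a'^\top\mu')^2+\sum_k\tilde v'_ka_k'^2\Big]+6\tau\alpha^2+2\tau\beta^2\\&\ge(1-\tau)^3\Big[(a^\top\mu)^2+\sum_k\tilde v_ka_k^2\Big].\qquad\blacksquare\end{aligned}$$

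### B.2 Limits on every design

**Proof of Proposition 1.**

*Smallest eigenvalue.* Let $\bar\mu=\mathbb E\pi$ and $z_k=e_k-\bar\mu_k\mathbf 1$. Then $z_k^\top Hz_k=\operatorname{Var}\pi_k\le v_k$, while $\|z_k\|^2=1-2\bar\mu_k+d\bar\mu_k^2\ge1-1/d$. This gives the first bound and shows that $v_k>0$.

*Trace.* Let $g_k=e_k-\mathbf 1/d$, so that $I=\mathbf 1\mathbf 1^\top/d+\sum_kg_kg_k^\top$. We have $\mathbf 1^\top H\mathbf 1=1$ and $g_k^\top z_k=1-1/d$. By Cauchy–Schwarz,

$$\mathbf 1^\top H^{-1}\mathbf 1\ge d^2,\qquad g_k^\top H^{-1}g_k\ge(1-1/d)^2/v_k.$$

Summing according to this decomposition of $I$ gives the second bound.

*Determinant.* Let $\Sigma=\operatorname{Cov}\pi$, and let $\Sigma_{-j}$ omit row and column $j$. Replacing the coordinate $\pi_j$ by $\sum_k\pi_k=1$ is a linear map of determinant one. A Schur complement then gives $\det H=\det\Sigma_{-j}$ for every $j$.

The matrix $(\Sigma_{jk}/\sqrt{v_jv_k})_{j,k}$ has rank $d-1$ and trace at most $d$. The product of its nonzero eigenvalues is therefore at most $(d/(d-1))^{d-1}$. This product equals the sum of its principal minors of order $d-1$, which is $\det H\cdot\sum_jv_j/\prod_kv_k$.

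*Part (ii).* Write $v=v(\mu)$. For $\pi\in\mathcal P$, the inequality $\pi_k^2\le u_k\pi_k$ and condition (2) give

$$(\pi_k-\mu_k)^2\le v_k+(u_k-2\mu_k)(\pi_k-\mu_k)=v_k\big(1+\lambda(\pi_k-\mu_k)\big).$$

Hence $\sum_k(\pi_k-\mu_k)^2/v_k\le d$. Applying Cauchy–Schwarz to $a^\top\pi=a^\top\mu+a^\top(\pi-\mu)$ gives $(a^\top\pi)^2\le(d+1)\,a^\top Ka$ for all $a$. This is the first claim. Taking expectations gives $\operatorname{tr}(K^{-1}H)\le d+1$. The second claim follows from the inequality of arithmetic and geometric means (AM–GM) for the eigenvalues of $K^{-1}H$. ∎

### B.3 Near-optimality for arbitrary caps

**Proof of Theorem 2.**

*Upper bound in (i).* Since $\kappa/b\ge2$, we have $h\ge\sqrt{2/d}\ge2/d$. For $\Phi_A$ and $\Phi_E$, Proposition 1(i) gives

$$\Phi^\star\le\Big(\frac d{d-1}\Big)^2\Psi\le e^{4/d}\Psi\le e^{2h}\Psi.$$

For $\Phi_D$, take $\mu$ and $K$ as in Proposition 1(ii). Condition (2) reads $\lambda=1/\mu_k-1/(u_k-\mu_k)$. Multiplying by $u_k-\mu_k$ and summing gives $\lambda(\kappa-1)\ge-d$. Multiplying by $\mu_k$ and summing gives

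$$\sum_k\frac{\mu_k^2}{v_k}=d-\lambda\le\frac{d\kappa}{\kappa-1}\le d^2h^2.$$

Therefore $\det K=\Psi^d(1+\sum_k\mu_k^2/v_k)\le\Psi^de^{dh}$, using $1+y^2\le e^y$ for $y\ge0$. Proposition 1(ii) now gives $\Phi^\star\le(1+1/d)e^h\Psi\le e^{2h}\Psi$.

*Lower bound in (i).* Now let $\mu$ be as in the theorem. It is admissible, as a convex combination of admissible points. Put $r=h(1+h)$, so that $\gamma=2r^2$ and $b\tau=\kappa/(dr)$. Then $\sum_kn_k\le d(1+r)$, and at most $dr$ domains have $n_k\ge2$. By concavity of $v_k$,

$$(1+\gamma)\,v_k(\mu)\ge v_k(\mu^\Phi)+\gamma\,\frac{\kappa-1}{\kappa^2}\,u_k^2.\tag{7}$$

Applying AM–GM separately to the numbers $\mu^\Phi_k$ and $u_k-\mu^\Phi_k$, and using $\Phi\le\Phi_D$, gives $\Psi\le(\kappa-1)/d^2$.

If $n_k=1$, then $(1+\gamma)\tilde v_k\ge v_k(\mu^\Phi)$. If $n_k\ge2$, then $u_k>b\tau$ and $n_k\le2u_k/(b\tau)$, so (7) gives

$$(1+\gamma)\,\tilde v_k\ge\gamma\,\frac{\kappa-1}{\kappa^2}\cdot\frac{(b\tau)^2}2=\frac{\kappa-1}{d^2}\ge\Psi.$$

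We apply these bounds to each criterion.

- For $\Phi_E$, they give $(1+\gamma)\min_k\tilde v_k\ge\Psi$.
- For $\Phi_A$, they give $\frac1d\sum_k1/\tilde v_k\le(1+\gamma)(1+r)/\Psi$.
- For $\Phi_D$, use the first term on the right of (7) and $(\prod_kn_k)^{1/d}\le1+r$.

In all three cases, Theorem 1 yields

$$\Phi(H)\ge\frac{\theta\,\Psi}{(1+\gamma)(1+r)}.$$

Finally,

$$(1-\tau)^{-3}=(1+h)^3\le e^{3h},\qquad 1+r\le e^{2h},$$
$$1+\gamma=1+2h^2+4h^3+2h^4\le e^{3h},\qquad 1+8\tau\le e^{8h}.$$

Hence

$$(1+\gamma)(1+r)/\theta\le e^{Ch},\tag{8}$$

which proves part (i).

*Part (ii).* No domain is split, so $H\succeq(1-u_{\max})^3(\operatorname{diag}v(\mu)+\mu\mu^\top)$. By Proposition 1, the efficiency is at least $(1-u_{\max})^3(1-1/d)^2$ for $\Phi_A$ and $\Phi_E$. For $\Phi_D$, it is at least $(1-u_{\max})^3d/(d+1)$. Both $(1-1/d)^2$ and $d/(d+1)$ are at least $1-2/d\ge1-u_{\max}$.

For $\Phi_D$, Proposition 1(ii) also gives $\pi^\top H^{-1}\pi\le(d+1)(1-u_{\max})^{-3}$ on $\mathcal P$. Every nonsingular design has worst-case prediction variance at least $d$, because its prediction variance averages to $d$ under the design itself.

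*Part (iii).* With equal caps, the vertices are the permutations of a single vector. Exactly one distribution on them is permutation invariant, and both the uniform fill and the priority fill have this distribution. Now take an optimal design, average it over permutations, and apply Step 4. By concavity and monotonicity, $\Phi$ does not decrease. The result is that same distribution, which is therefore optimal. ∎

### B.4 The cost of a uniform order

**Proof of Theorem 3.** Put $\rho=1/\kappa$, $\mu=\rho u$, $\eta=u_{\max}^{1/3}$ and $s_\pm=1\pm\eta$. We may assume $s_->\rho$. Constants in $O(\cdot)$ depend only on $\kappa$.

*A threshold representation.* Use the martingales (3) without splitting or seeds, with $c_k=u_k$ and $p_k=\rho$. Decreasing priority is a uniformly random order. Let $J$ be the first domain in this order at which the cumulative cap exceeds one, and let $T=R_J$. The uniform fill is

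$$\pi=Y(T)/T+f\,e_J\qquad\text{for some }0\le f\le u_J.$$

For $s\ge\rho$, we have $\{T\le s\}=\{N(s)\le s\}$, so $T$ is a stopping time. Let $G=\{s_-<T\le s_+\}$.

*Moment bounds.* For $t\in\{s_-,s_+\}$, the coordinates of $Z=Y(t)-\mu$ are independent and centered, with $|Z_k|\le2\eta^3$. Their variances $\sigma_k^2=\rho(t-\rho)u_k^2$ sum to at most $2\eta^3$. The events $\{T\le s_-\}$ and $\{T>s_+\}$ each imply $|N(t)-1|\ge\eta$ for the corresponding $t$. Chebyshev's inequality gives $\Pr[G^c]\le4\eta$.

Fix $a\in\mathbb R^d$ and define

$$M(s)=a^\top Y(s),\qquad Q=(a^\top\mu)^2+\rho(1-\rho)\sum_ka_k^2u_k^2.$$

Then $\mathbb EM(t)^2=(1+O(\eta))Q$. By independence,

$$\begin{aligned}\mathbb E\big[(a^\top Z)^2(\mathbf 1^\top Z)^2\big]&=\sum_ka_k^2\,\mathbb EZ_k^4+\sum_{j\ne k}(a_j^2+2a_ja_k)\sigma_j^2\sigma_k^2\\&\le10\eta^3\sum_ka_k^2\sigma_k^2.\end{aligned}$$

Since $M(t)^2\le2(a^\top\mu)^2+2(a^\top Z)^2$, it follows that $\mathbb E[M(t)^2(N(t)-1)^2]\le20\eta^3\,\mathbb EM(t)^2$. Consequently,

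$$\mathbb E\big[M(t)^2\,\mathbb 1\{|N(t)-1|\ge\eta\}\big]=O(\eta)Q.\tag{9}$$

*Lower bound on $\bar V$.* Let $T'$ be $T$ clipped to $[s_-,s_+]$. Optional sampling for the submartingale $M^2$ gives $\mathbb EM(T')^2\ge\mathbb EM(s_-)^2$. By (9), the part of $\mathbb EM(T')^2$ outside $G$ is $O(\eta)Q$. Thus

$$\mathbb E\big[(M(T)/T)^2\,\mathbb 1_G\big]\ge(1-O(\eta))Q.$$

The partially filled domain contributes little:

$$\mathbb E\big[(a_Jf)^2\mathbb 1_G\big]\le\sum_ka_k^2u_k^2\Pr[s_-<R_k\le s_+]=O(\eta)Q.$$

The triangle inequality in $L^2$ now gives

$$\bar V\succeq(1-O(\sqrt\eta))\,\rho(1-\rho)\operatorname{diag}(u_k^2).$$

*Upper bound on $\Phi(\bar V)$.* On $G$, domain $k$ is full if $R_k>s_+$ and empty if $R_k\le s_-$. Hence $\mathbb E\pi_k=(\rho+O(\eta))u_k$, and

$$v_k(\mathbb E\pi)=(1+O(\eta))\,\rho(1-\rho)u_k^2$$

uniformly in $k$. Since $d\ge\kappa/u_{\max}\to\infty$, Proposition 1(i) gives the matching upper bound. For $\Phi_D$, we also use $\sum_ku_k^2\ge\kappa^2/d$, which implies $(\sum_kv_k)^{-1/d}\le1+o(1)$. This proves the formula in (i).

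By Theorem 2, $\Phi^\star=(1+o(1))\Psi$. Since $v_k\le u_k^2/4$, we have

$$\Psi\le\tfrac14\Phi\big(\operatorname{diag}(u_k^2)\big),\tag{10}$$

and the efficiency bound in (i) follows.

*Sharpness.* It remains to show that (10) is asymptotically tight in the cases listed in (ii).

Let $u_k\propto1/k$ and $k_0=\lceil d/\ln d\rceil$. The caps with $k>k_0$ sum to $O(\ln\ln d/\ln d)=o(1)$. Give these domains the mean $u_k/2$. Give the others the mean $\rho_du_k$, where $\rho_d$ makes the total one, so that $\rho_d\to\rho$. Then $v_k=u_k^2/4$ for $k>k_0$, and $v_k\ge c\,u_k^2$ for $k\le k_0$, with a constant $c>0$. The first $k_0$ domains are negligible for each criterion:

- for $\Phi_D$, because $k_0/d\to0$;
- for $\Phi_A$, because $\sum_{k\le k_0}k^2=o(d^3)$;
- for $\Phi_E$, because $u_{k_0}/u_d\to\infty$.

Next let $\kappa\ge2$ and $u_{\min}\le2/d$. Since $du_{\min}/2\le1\le\kappa/2$, some mix has its $k$th coordinate in $[u_{\min}/2,\,u_k/2]$ for every $k$. Then $v_k\ge u_{\min}^2/4$ for all $k$, so (10) is an equality for $\Phi_E$. Finally, for $u_k\propto k^{-\alpha}$ with $0<\alpha\le1$, we have $u_{\max}\to0$ and $du_{\min}\to\kappa(1-\alpha)$. This limit is below two when $\alpha>1-2/\kappa$. ∎

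### B.5 From a design to finitely many runs

We use two published results.

- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $A_1,\dots,A_L$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Then $\Pr[\lambda_{\min}(\sum_iA_i)\le(1-\varepsilon)L]\le d\,e^{-\varepsilon^2L/(2B)}$.
- **Greedy removal** (Avron and Boutsidis, 2013, Theorem 3.1). Given an $L\times d$ matrix $\Pi_0$ of rank $d$ and $d\le m<L$, a deterministic polynomial-time algorithm selects $m$ rows $\Pi$ of rank $d$ with
$$\operatorname{tr}\big((\Pi^\top\Pi)^{-1}\big)\le\frac{L-d+1}{m-d+1}\operatorname{tr}\big((\Pi_0^\top\Pi_0)^{-1}\big).$$

**Proof of Corollary 1.** Note that $\kappa^2/(\kappa-1)\le2\kappa/b=2h^2d\le\gamma d$. By Theorem 1, (7) and (8), every $\pi\in\mathcal P$ satisfies

$$\pi^\top H^{-1}\pi\le\frac1\theta\sum_k\frac{n_ku_k^2}{v_k(\mu)}\le\frac{(1+\gamma)(1+r)}\theta\,d^2\le e^{16h}d^2.$$

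Apply the Chernoff bound to the matrices $H^{-1/2}\pi_i\pi_i^\top H^{-1/2}$. With probability at least $1-\delta$, the pool satisfies $\Pi_0^\top\Pi_0\succeq(1-\varepsilon)LH$. Greedy removal and Theorem 2(i) then give

$$\operatorname{tr}\big((\Pi^\top\Pi)^{-1}\big)\le\frac{\operatorname{tr}(H^{-1})}{(1-\varepsilon)(m-d+1)}\le\frac{e^{18h}\,d}{(1-\varepsilon)(m-d+1)\,\Phi_A^\star}.$$

Every competitor satisfies $\operatorname{tr}((\Pi'^\top\Pi')^{-1})\ge d/(m\Phi_A^\star)$, which proves the claim. ∎

## Appendix C. Limitations

Our results concern the linear model of Baniecki et al., and we report no pretraining experiments. For unequal caps, we prove near-optimality and do not identify an exactly optimal design. The bound in Theorem 2(i) tends to one only when $h\to0$. Its constants are too conservative to separate the two samplers at a few hundred domains, and we do not know whether the rate $d^{-1/2}$ can be improved for general caps.

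Theorem 3 is asymptotic and assumes $u_{\max}\to0$. Corollary 1 applies to pruned pools, whereas the finite-sample bound of Baniecki et al. applies to independent runs.
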